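# A Short Sample-Path Proof of Throughput-Optimal Broadcast on Directed Acyclic Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Sinha, Paschos, Li and Modiano that a max-weight policy with in-order packet delivery attains the broadcast capacity of every wireless network whose topology is a directed acyclic graph (DAG). Their proof builds a randomized comparison policy, derives strong stability from an expected drift, and converts this to almost sure convergence by a cited theorem. We give a deterministic proof that needs none of these steps. It applies to every arrival sequence whose long-run average exists and is at most the capacity. It therefore needs no second moment, and it covers the critical rate. As in the original proof, links with a negative differential deficit carry no packets. We state this idling rule explicitly, and show by an example that the theorem is false without it.

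## I. Introduction and Related Work

In the broadcast problem, every packet generated at a source must reach all other nodes of a network. In a wireless network, interference also limits which links may transmit together. Sinha, Paschos, Li and Modiano [1, Theorem 2] showed that on a DAG the largest possible broadcast rate is attained by a policy $\pi^*$ that compares the packet counts of neighboring nodes and uses no spanning trees.

Their proof treats the differences of these counts, called deficits, as virtual queues, and seeks a strictly negative expected drift for the sum of their squares. To obtain it, they decompose an optimal average activation by Carathéodory's theorem. They then thin the resulting randomized policy so that service rates increase along a topological order. Comparison with this policy gives strong stability, under an added assumption that the arrivals have a finite second moment. A theorem of Neely [4, Theorem 2.8] turns strong stability into almost sure rate stability, and a path construction yields the throughput.

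In this paper, we observe that a negative drift is more than the theorem needs. If a sum of squared deficits increases by at most $o(t)$ in slot $t$, then each deficit is $o(t)$, which suffices. Such a bound holds on every sample path once the deficits next to the source are measured against the line $\lambda t$, where $\lambda$ is the arrival rate. Our contributions are as follows.

- We prove the theorem from two deterministic one-slot inequalities. Probability enters only through the strong law of large numbers. The matching upper bound takes three lines.
- The same proof covers arrivals of infinite variance, dependent arrivals with a long-run average, and an arrival rate equal to the capacity.
- We make explicit an idling rule that the drift computation of [1] uses but its printed algorithm omits. An example with four receivers shows that the rule cannot be dropped. The example plays no part in the proof.

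In the literature, the conference version [2] and the extension to time-varying topologies [3] also argue through the stochastic stability of the virtual queues. We know of no other proof for this policy. From [1] we keep the deficits, the sum of squares, and the idea of holding the minimizing neighbor fixed for one slot. Regrouping a quadratic drift into differential weights is due to Tassiulas and Ephremides [5].

Sample-path analysis of max-weight scheduling is well established for conventional queues; see Armony and Bambos [6], Ross, Bambos and Michailidis [7], and Neely [8]. Comparing a queue with a copy driven by mean rates is also familiar, for example from Valls and Leith [9]. Deducing sublinear growth from small increments of a squared norm is the mechanism of Blackwell's approachability theorem [10], whose connection with max-weight is explained by Walton and Xu [11]. We adapt these ideas to broadcast deficits and invoke no result from these works.

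Section II gives the model, and Section III bounds the capacity. Section IV states the policy and the main theorem, and Section V concludes. All proofs are in the Appendix.

## II. The Wireless Network Model

We use the model of [1]. The network is a finite DAG $\mathcal G=(V,E)$ with source $r$. Parallel links are allowed, as in [1, Lemma 3]. Link $e$ can carry $c_e$ packets in a slot in which it is active. In each slot $t=0,1,\dots$ the controller picks an activation vector $s(t)$ from an arbitrary nonempty set $\mathcal S\subseteq\{0,1\}^E$.

The $n\ge1$ nodes other than $r$ are the *receivers*, and sums over $j$ range over them. The set of in-neighbors of $j$ is $\mathrm{In}(j)$. We assume that it is nonempty for every receiver, since otherwise no positive rate is possible. As $\mathcal G$ is acyclic, every node is then reachable from $r$. For $\beta\in[0,1]^E$, define

$$
\mu_j(\beta)=\sum_{e\text{ into }j}c_e\beta_e,\qquad C=\max_{j\ne r}\sum_{e\text{ into }j}c_e .
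$$

Thus $\mu_j(s)\le C$ is the capacity that the activation $s$ offers to node $j$.

The network is initially empty, and $A(t)\in\mathbb Z_+$ packets arrive at $r$ in slot $t$. Let $R_i(t)$ count the distinct packets held by node $i$ at the start of slot $t$. In particular, $R_r(t)=\sum_{\tau<t}A(\tau)$.

## III. Wireless Broadcast Capacity

A policy chooses the activations and the packets sent over active links. It may use any information, including future arrivals.

**Definition 1.** Let the arrivals be i.i.d. with mean $\lambda$. A policy has *broadcast rate* $\lambda$ if

$$
\min_{i\in V}\ \liminf_{T\to\infty}\frac{R_i(T)}{T}=\lambda\qquad\text{with probability }1. \tag{1}
$$

The *broadcast capacity* $\lambda^*$ is the supremum of the rates for which such a policy exists.

Following [1], put

$$
\lambda_{\rm DAG}=\max_{\beta\in\operatorname{conv}(\mathcal S)}\ \min_{j\ne r}\ \mu_j(\beta). \tag{2}
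$$

**Theorem 1** ([1]). $\lambda^*\le\lambda_{\rm DAG}$.

*Proof:* See Appendix A.

## IV. DAG Broadcast Algorithm

### A. The broadcast policy

Packets are numbered in order of arrival and delivered in that order, so node $i$ holds packets $1,\dots,R_i(t)$. We write $x^+=\max(x,0)$, and we often omit the time argument when it is $t$.

**Algorithm 1** (the policy $\pi^*$ of [1], with the idling rule explicit). In slot $t$, with all ties broken arbitrarily:

1. Each receiver $j$ picks a *parent* $p(j)\in\arg\min_{i\in\mathrm{In}(j)}R_i$. Its *deficit* is $X_j=R_{p(j)}-R_j$.
2. Each receiver $j$ computes its *differential deficit*
$$w_j=X_j-\sum_{k:\,p(k)=j}X_k .$$
3. The controller activates a vector $s(t)\in\arg\max_{s\in\mathcal S}\sum_j w_j^+\mu_j(s)$.
4. Each receiver $j$ pulls its next $d_j=\min\{\mu_j(s(t)),X_j\}$ packets, so that $R_j(t+1)=R_j+d_j$.

*Idling rule:* if $w_j<0$, then $d_j=0$ instead. If $w_j=0$, the receiver may either pull or idle.

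Since $d_j\le X_j$, a receiver pulls only packets that all its in-neighbors already hold. By induction on $t$, the counts never increase along a link. Hence, at all times,

$$
X_j\ge0,\qquad w_j\le X_j,\qquad R_j\le R_r . \tag{3}
$$

### B. Throughput optimality

**Theorem 2.** Let $\mathcal G$ be a DAG and let $0\le\lambda\le\lambda_{\rm DAG}$. For every arrival sequence with $R_r(T)/T\to\lambda$, Algorithm 1, with its idling rule, gives

$$
\lim_{T\to\infty}\frac{R_i(T)}{T}=\lambda\qquad\text{for all }i\in V .
$$

In particular, (1) holds for i.i.d. arrivals of mean $\lambda$. Therefore $\lambda^*=\lambda_{\rm DAG}$, and $\pi^*$ attains the broadcast capacity.

*Proof:* See Appendix B.

### C. The role of the idling rule

The algorithm printed in [1] consists of Steps 1–4 alone. However, the drift computation in [1, Appendix C] equates $\sum_j w_j\mu_j$ with $\sum_j w_j^+\mu_j$. This is valid exactly when receivers with $w_j<0$ get no service, so the idling rule is implicit there. It is also the usual convention for backpressure.

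Suppose that $\mathcal S$ is closed under switching links off, as it is for wired networks and for primary interference. Then the rule amounts to a choice among the maximizers in Step 3, because the links it silences have weight zero. The variant in [3] maximizes with $w_j$ in place of $w_j^+$, and for such $\mathcal S$ it makes this choice automatically.

No proof of the theorem can dispense with the rule altogether.

**Proposition 1.** There is a DAG with four receivers and $\lambda_{\rm DAG}\ge21$ with the following property. Let $A(t)\equiv20$, and run Steps 1–4 without the idling rule, breaking ties in Step 1 toward the highest index. Then some receiver has rate $19$.

*Proof:* See Appendix C.

## V. Conclusion

With the idling rule, the optimality of $\pi^*$ on a DAG is a property of individual arrival sequences. The max-weight step bounds the growth of one sum of squares, and acyclicity carries the source's rate to every node. The argument bypasses the bound on mean deficits that [1] derives along the way for finite-variance arrivals below capacity. That bound is not part of the throughput theorem.

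## Appendix

### A. Proof of Theorem 1

Under any policy, $R_j(T)\le T\mu_j(\beta_T)$ for each receiver $j$, where $\beta_T=\frac1T\sum_{t<T}s(t)\in\operatorname{conv}(\mathcal S)$. Hence $\min_i R_i(T)/T\le\lambda_{\rm DAG}$ for every $T\ge1$. Now take the lower limit, which commutes with a finite minimum. ∎

### B. Proof of Theorem 2

In the analysis only, we let the source advance at its average rate. Set

$$
d_r=\lambda,\qquad \delta_j=d_{p(j)}-d_j,\qquad
Y_j(t)=\begin{cases}\lambda t-R_j(t)&\text{if }\mathrm{In}(j)=\{r\},\\ X_j(t)&\text{otherwise.}\end{cases}
$$

Let $\eta(t)=|R_r(t)-\lambda t|$, which is $o(t)$ by hypothesis. Every $d_i$ lies in $[0,C]$, because $\lambda\le\lambda_{\rm DAG}\le C$. Therefore

$$
|\delta_j|\le C,\qquad |Y_j-X_j|\le\eta . \tag{4}
$$

We prove two one-slot inequalities and then sum over time.

**Lemma 1.** In every slot, $\sum_j X_j\delta_j\le nC^2$.

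*Proof:* Let $\beta^*$ attain the maximum in (2). A maximizer of a linear function over $\mathcal S$ also maximizes it over $\operatorname{conv}(\mathcal S)$, so Step 3 gives

$$
\sum_j w_j^+\mu_j(s(t))\ \ge\ \sum_j w_j^+\mu_j(\beta^*)\ \ge\ \lambda\sum_j w_j^+ . \tag{5}
$$

Consequently,

$$
\sum_j X_j\delta_j\overset{(a)}=\sum_j w_j(\lambda-d_j)\overset{(b)}\le\sum_j w_j^+(\lambda-d_j)\overset{(c)}\le\sum_j w_j^+\big(\mu_j(s(t))-d_j\big)\overset{(d)}\le nC^2 .
$$

For (a), write $\delta_j=(\lambda-d_j)-(\lambda-d_{p(j)})$ and collect terms, using $\lambda-d_r=0$. Inequality (b) holds because $d_j=0$ when $w_j<0$, and (c) is (5). For (d), a term is nonzero only if $0<w_j\le X_j<\mu_j(s(t))\le C$, and then both its factors are at most $C$. ∎

**Lemma 2.** In every slot and for every receiver $j$, $\ |Y_j(t+1)|\le|Y_j+\delta_j|$.

*Proof:* If $\mathrm{In}(j)=\{r\}$, then $Y_j(t+1)=Y_j+\delta_j$ by definition.

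Otherwise, $j$ has an in-neighbor $i\ne r$ with $R_i=R_{p(j)}$ and $d_i\le d_{p(j)}$. Indeed, if $p(j)\ne r$, take $i=p(j)$. If $p(j)=r$, take any other in-neighbor: by (3) and the minimality of $R_{p(j)}$, it holds all $R_r$ packets and so pulls none. Hence

$$
0\le X_j(t+1)\le(R_i+d_i)-(R_j+d_j)\le X_j+\delta_j ,
$$

and $Y_j=X_j$ at all times for this $j$. ∎

Now let $L(t)=\sum_jY_j(t)^2$. By Lemma 2, followed by (4) and Lemma 1,

$$
L(t+1)-L(t)\le 2\sum_jX_j\delta_j+2\sum_j(Y_j-X_j)\delta_j+\sum_j\delta_j^2\le 3nC^2+2nC\,\eta(t).
$$

Since $L(0)=0$ and $\eta(t)=o(t)$, summing over $t<T$ gives $L(T)=o(T^2)$. So $Y_j(T)=o(T)$, and then $X_j(T)=o(T)$ by (4). In other words, every receiver satisfies

$$
R_j(T)=\min_{i\in\mathrm{In}(j)}R_i(T)-o(T).
$$

Starting from $R_r(T)/T\to\lambda$, induction along a topological order gives $R_j(T)/T\to\lambda$ for all $j$.

For i.i.d. arrivals of mean $\lambda$, the hypothesis $R_r(T)/T\to\lambda$ holds with probability 1 by the strong law of large numbers. This proves (1) for all $\lambda\le\lambda_{\rm DAG}$, and Theorem 1 then gives $\lambda^*=\lambda_{\rm DAG}$. ∎

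### C. Proof of Proposition 1

Take receivers $1,2,3,4$ with

$$
\mathrm{In}(1)=\mathrm{In}(2)=\{r\},\qquad \mathrm{In}(3)=\{1\},\qquad \mathrm{In}(4)=\{1,2\}.
$$

Each of these five links has three parallel copies. Let $\mathcal S=\{s^1,s^2,s^3\}$, where $s^m$ activates the $m$-th copies. Choose the capacities so that $\mu=(\mu_1,\dots,\mu_4)$ takes the values

$$
\mu(s^1)=(39,38,16,16),\quad \mu(s^2)=(0,1,22,22),\quad \mu(s^3)=(21,21,21,21).
$$

The vector $s^3$ shows that $\lambda_{\rm DAG}\ge21$. We have $R_r(t)=20t$, and $p(4)=2$ unless $R_1<R_2$. No packet is forwarded in slot $0$. Without the idling rule, the run continues as follows, for $k=0,1,2,\dots$

| $t$ | $(X_1,\dots,X_4)$ | $(w_1^+,\dots,w_4^+)$ | $s(t)$ | $(d_1,\dots,d_4)$ |
|---|---|---|---|---|
| $1$ | $(20,20,0,0)$ | $(20,20,0,0)$ | $s^1$ | $(20,20,0,0)$ |
| $2$ | $(20,20,20,20)$ | $(0,0,20,20)$ | $s^2$ | $(0,1,20,20)$ |
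| $3$ | $(40,39,0,0)$ | $(40,39,0,0)$ | $s^1$ | $(39,38,0,0)$ |
| $4+2k$ | $(21+k,21+k,39+k,39+k)$ | $(0,0,39+k,39+k)$ | $s^2$ | $(0,1,22,22)$ |
| $5+2k$ | $(41+k,40+k,17+k,17+k)$ | $((7-k)^+,40+k,17+k,17+k)$ | $s^1$ | $(39,38,16,16)$ |

In each row the maximizer in Step 3 is unique. In even slots only nodes 3 and 4 have positive weight, so $s^2$ wins. In odd slots $w_2>w_3=w_4\ge0$. There $s^1$ beats $s^2$ by $39w_1^++37w_2-12w_3>0$, and it beats $s^3$ by $18w_1^++17w_2-10w_3>0$. Step 4 then produces the deficits of the next slot, which verifies the table by induction.

From slot 4 on, node 3 receives $22+16=38$ packets in every two slots. Hence $R_3(T)/T\to19$. ∎

*Remark.* The failure does not depend on parallel links. To remove them, add three relays fed from $r$ by always-active links of capacity 21. Of the old links, keep one always-active unit-capacity copy each of $(1,3)$, $(1,4)$ and $(2,4)$. Let links from the $m$-th relay, active only in $s^m$, supply the rest of $\mu(s^m)$. The relays act as the source delayed by one slot and add the same weight to all three vectors, so the table repeats one slot later. In either network, closing $\mathcal S$ under switching links off leaves the listed activations among the maximizers.
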